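# Second Order Conditions without Constraint Qualifications for Almost Every Isoperimetric Control Problem

Claude

*Autonomous unpublished manuscript*

We study fixed endpoint control problems with $C^\infty$ data, unrestricted control values, and inequality and equality isoperimetric constraints. Suppose that the dynamics and the constraints are real analytic, or satisfy an accessibility rank condition, and add to the cost a term $\int\langle c(t),u(t)\rangle dt$. We prove that, for almost every polynomial $c$ of sufficiently large (explicit) degree, the second variation at a solution is nonnegative on the whole critical cone for every Lagrange multiplier with positive cost component. No constraint qualification is imposed on the solution, and the exceptional set does not depend on the interval, the endpoints or the constraint levels. The analogous statement in nonlinear programming is false. If the dynamics and the constraints are perturbed in the same way, smoothness suffices. Every solution then has a single multiplier, possibly abnormal, which serves for the whole cone, and for almost all terminal points and levels every solution is strongly normal. We also show that regularity implies normality for analytic equality constraints that admit a normal trajectory from the given initial point.

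Keywords: Isoperimetric control problems, second order necessary conditions, normality, regularity, generic properties.

Mathematics Subject Classification: 49K15, 49K40.

## 1. Introduction

In nonlinear programming, a Lagrange multiplier at a minimum need not make the Hessian of the Lagrangian nonnegative on the critical cone. Some qualification of the constraints is required, and the search for weaker ones continues (see [1, 2, 15]).

For control problems with isoperimetric constraints the theory has followed the same path. Hestenes [12] obtained the second order condition under strong normality, the counterpart of linear independence. Becerril and Rosenblueth [4] replaced this by a strict Mangasarian-Fromovitz type condition, by proving that normality implies regularity. In both theorems one is given an extremal and must then verify a qualification along it. It is natural to ask how much further this assumption can be weakened.

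We shall show that, for analytic constraints and almost every cost, it can be deleted. The dynamics and the isoperimetric integrands are left untouched, however degenerate they may be, and only a linear term $\langle c(t),u\rangle$, with $c$ a polynomial, is added to the cost integrand. For $c$ outside one null set, the conclusion of [4, 12] holds for every optimal extremal, on every interval, for all endpoints and all levels of the constraints.

The order of the quantifiers matters. In nonlinear programming, constraint qualifications hold for almost all levels [18], but there are polynomial constraints and an open set of costs for which the second order condition fails at some level (Example 8.2). In control problems the dependence of the constraint gradients is an identity in $t$. Unless the dependence is built into the system, this identity leaves only $m-1$ of the $m$ controls free, and these are too few to satisfy the $m$ stationarity equations for a generic $c$.

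The difficulty lies in justifying this count. The system is fully nonlinear and no Legendre condition is assumed, so the controls may be nowhere differentiable and transversality theorems for jets do not apply to them. We overcome this with a Sard type theorem for smooth systems driven by measurable controls.

The same tool has two further consequences. First, when all the data are perturbed, one obtains a second order condition with a single multiplier at every solution, normal or not. Second, with no perturbation at all, one obtains a converse of the implication proved in [4]: for analytic equality constraints that admit a normal trajectory, regularity implies normality.

Section 2 contains the statements. In Section 3 we reduce the second order condition to a rank property, and in Section 4 we prove the Sard type theorem. The three main results are proved in Sections 5, 6 and 7. Section 8 gives examples on the role of the hypotheses, and Section 9 discusses the closest earlier work.

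## 2. Statement of the problem and the main results

Let $O\subset\mathbf R\times\mathbf R^n$ be open, and let $f$ (with values in $\mathbf R^n$) and $L=L_0,L_1,\dots,L_q$ (real valued) be $C^\infty$ on $O\times\mathbf R^m$. By *boundary data* we mean an interval $T=[t_0,t_1]$ with $t_0<t_1$, points $\xi_0,\xi_1\in\mathbf R^n$, a vector $b\in\mathbf R^q$, and a partition $R=\{1,\dots,r\}$, $Q=\{r+1,\dots,q\}$.

The space $\mathcal U$ of controls $u\colon T\to\mathbf R^m$ consists either of the piecewise continuous functions, as in [4, 12], or of the bounded measurable ones. Everything below holds for both choices. We give $\mathcal U$ the $L^\infty$ norm. A *trajectory* is a pair $(x,u)$ with $u\in\mathcal U$, $x$ absolutely continuous with graph in $O$, and $\dot x=f(t,x,u)$ a.e. With $b_0:=0$, put

$$I_\gamma(x,u)=b_\gamma+\int_{t_0}^{t_1}L_\gamma(t,x(t),u(t))\,dt\quad(\gamma=0,\dots,q).$$

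Let $S$ be the set of trajectories satisfying

$$x(t_0)=\xi_0,\quad x(t_1)=\xi_1,\quad I_\alpha(x,u)\le0\ \ (\alpha\in R),\quad I_\beta(x,u)=0\ \ (\beta\in Q).$$

Problem (P) consists in minimizing $I:=I_0$ on $S$. As in [4], $(x_0,u_0)\in S$ *solves* (P) if it minimizes $I$ among the elements $(x,u)$ of $S$ with $x$ in some uniform neighborhood of $x_0$.

Write $\lambda=(\lambda_1,\dots,\lambda_q)$, let $*$ denote transpose, and set

$$H(t,x,u,p,\lambda_0,\lambda)=\langle p,f(t,x,u)\rangle-\sum_{\gamma=0}^q\lambda_\gamma L_\gamma(t,x,u).$$

A *multiplier* of a trajectory $(x,u)$ is a triple $(p,\lambda_0,\lambda)$, with $p$ absolutely continuous, such that

$$\dot p=-H_x^*,\qquad H_u=0\qquad\text{a.e. along }(x,u).$$

The multipliers form a vector space $M(x,u)$. We denote by $M_0(x,u)$ the subspace where $\lambda_0=0$, and write its elements as pairs $(\psi,\mu)$. The *sign conditions* are

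$$\lambda_0\ge0,\qquad\lambda_\alpha\ge0\ \text{ and }\ \lambda_\alpha I_\alpha(x,u)=0\quad(\alpha\in R).\tag{1}$$

Let $(x_0,u_0)\in S$. It is *strongly normal* if $M_0(x_0,u_0)=\{0\}$, and *normal relative to $S$* if no nonzero element of $M_0(x_0,u_0)$ satisfies (1). We call $(x_0,u_0,p,\lambda)$ an *extremal* if $(p,1,\lambda)$ is a multiplier satisfying (1). In that case $S_1=S_1(\lambda)$ is obtained from $S$ by turning the inequalities with $\lambda_\alpha>0$ into equalities.

To each $v\in\mathcal U$ we associate the solution $y$ of $\dot y=f_xy+f_uv$, $y(t_0)=0$, and the variations

$$I_\gamma'(v)=\int_{t_0}^{t_1}\{L_{\gamma x}y+L_{\gamma u}v\}\,dt,$$

$$J''(v)=-\int_{t_0}^{t_1}\{\langle y,H_{xx}y\rangle+2\langle y,H_{xu}v\rangle+\langle v,H_{uu}v\rangle\}\,dt.$$

Here the derivatives are taken along $(x_0,u_0)$ and, for $J''$, at a given multiplier. An index $\alpha\in R$ is *active* if $I_\alpha(x_0,u_0)=0$. The cone of tangential constraints and the *critical cone* are

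$$\mathcal R_S=\{v\in\mathcal U\mid y(t_1)=0,\ I'_\alpha(v)\le0\ (\alpha\text{ active}),\ I'_\beta(v)=0\ (\beta\in Q)\},$$

$$\mathcal C=\{v\in\mathcal R_S\mid I'(v)\le0\}.$$

For an extremal, $I'(v)=-\sum_{\alpha\in R}\lambda_\alpha I'_\alpha(v)$ on $\mathcal R_S$. Hence $\mathcal C=\mathcal R_{S_1}$, which is the cone used in [4, 12].

The *tangent cone* $\mathcal T_S$ consists of the limits in $\mathcal U$ of quotients $(u_j-u_0)/\epsilon_j$ with $(x_j,u_j)\in S$ and $\epsilon_j\downarrow0$. It is a closed subset of $\mathcal R_S$, and $(x_0,u_0)$ is *regular relative to $S$* if $\mathcal T_S=\mathcal R_S$.

Our starting point is the following result [4, Theorem 5.10], proved there for $C^2$ data and piecewise continuous controls.

**Theorem 2.1.** *Let $(x_0,u_0,p,\lambda)$ be an extremal such that $(x_0,u_0)$ solves* (P) *and is normal relative to $S_1(\lambda)$. Then $J''\ge0$ on $\mathcal C$.*

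Two definitions are needed for our results. Let $H^0(t,x,u,\psi,\mu):=H(t,x,u,\psi,0,\mu)$.

**Definition 2.2.** Let $\mathcal G$ be the smallest family of functions of $(t,x,u,\psi,\mu)$ which contains $H^0_{u_1},\dots,H^0_{u_m}$ and is closed under the operators

$$\frac{\partial}{\partial u_i}\quad(i=1,\dots,m),\qquad D=\frac{\partial}{\partial t}+\sum_jf^j\frac{\partial}{\partial x_j}-\sum_jH^0_{x_j}\frac{\partial}{\partial\psi_j}.$$

These functions are linear in $(\psi,\mu)$. Denote by $\mathcal N(t,x,u)\subset\mathbf R^{n+q}$ their common kernel. The *rank condition* holds if $\mathcal N(t,x,u)=\{0\}$ throughout $O\times\mathbf R^m$.

This is a strong accessibility condition, of the kind used in [10, 20], for the system enlarged by the isoperimetric integrals. It involves neither the cost nor a particular trajectory, and it does not exclude abnormal trajectories. For $q=0$ it reduces to Kalman's condition when $f=Ax+Bu$, and to the bracket generating condition when $f=\sum u_iX_i(x)$.

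**Definition 2.3.** Let $\mathcal P_d(V)$ be the space of polynomials in $t$ of degree at most $d$ with values in a finite dimensional space $V$. A subset has *codimension at least $\kappa$* if it is covered by countably many images of $C^\infty$ maps defined on open subsets of Euclidean spaces of dimension at most $\dim\mathcal P_d(V)-\kappa$.

For $\kappa\ge1$ such a set has Lebesgue measure zero and is of the first category. We can now state the main result.

**Theorem 2.4.** *Suppose that $f,L_1,\dots,L_q$ are real analytic, or that they satisfy the rank condition. Let $d>3n+2q$. There is a set $Z\subset\mathcal P_d(\mathbf R^m)$ of codimension at least $d-3n-2q$ with the following property. If $c\notin Z$ and $L$ is replaced by $L+\langle c(t),u\rangle$, then for all boundary data and every extremal $(x_0,u_0,p,\lambda)$:*

(a) *$(x_0,u_0)$ is regular relative to $S$ and to $S_1(\lambda)$;*

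(b) *all extremals with the trajectory $(x_0,u_0)$ give the same function $J''$ on $\mathcal C$;*

(c) *if $(x_0,u_0)$ solves* (P), *then $J''\ge0$ on $\mathcal C$.*

*Under the rank condition, moreover, $(x_0,u_0)$ is strongly normal and $(p,\lambda)$ is unique.*

The analytic case includes systems with no normal trajectories at all. An instance is $\dot x=(A+uB)x$ with $A,B$ skew-symmetric and $x\ne0$, where $(\psi,\mu)=(x,0)$ always belongs to $M_0$.

Like Theorem 2.1, Theorem 2.4 says nothing about solutions that have no multiplier with $\lambda_0>0$ satisfying (1). The next result covers all solutions, at the price of perturbing the constraints as well. Put $N=n+q+1$ and $g=(f,L_0,\dots,L_q)$.

**Theorem 2.5.** *Let $g$ be $C^\infty$ and $d>3n+2q+2$. There is a set $Z\subset\mathcal P_d(\mathbf R^{N\times m})$ of codimension at least $d-3n-2q-2$ such that, if $C\notin Z$ and $g$ is replaced by $g+C(t)u$, then:*

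(a) *$\dim M(x,u)\le1$ for every trajectory on every interval;*

(b) *for all boundary data, every solution of* (P) *has a nonzero multiplier which satisfies* (1) *and for which $J''\ge0$ on $\mathcal C$;*

(c) *for each $T$, $\xi_0$ and $r$, and for almost every $(\xi_1,b)\in\mathbf R^{n+q}$, every solution of* (P) *is strongly normal, so that one can take $\lambda_0=1$ in* (b).

*Suppose that no trajectory of $f$ has a nonzero multiplier with $(\lambda_0,\lambda)=0$, as is the case for $\dot x=u$. Then the same holds with $f$ unperturbed and $C\in\mathcal P_d(\mathbf R^{(q+1)\times m})$.*

The third result involves no perturbation. Fix $T$ and $\xi_0$, and regard $x$ as a function of $u$. For $A\subset\{1,\dots,q\}$ set

$$\Phi(u)=\big(x(t_1)-\xi_1,\,I_0,\dots,I_q\big),\qquad\Phi_A(u)=\big(x(t_1)-\xi_1,\,(I_\gamma)_{\gamma\in A}\big).$$

Let $\rho_A$ be the largest rank of $\Phi_A'(u)$ as $u\in\mathcal U$ ranges over the domain of $\Phi$.

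**Theorem 2.6.** *Let $f,L_1,\dots,L_q$ be real analytic and $(x_0,u_0)\in S$. Assume that some $\bar v\in\mathcal R_S$ has $I'_\alpha(\bar v)<0$ for all active $\alpha$ (this is automatic if no inequality is active). Then $(x_0,u_0)$ is regular relative to $S$ if and only if $\Phi_Q'(u_0)$ has rank $\rho_Q$.*

*In particular, if $\Phi'_Q(u)$ is onto for at least one $u$, as happens under the rank condition, then such a trajectory $(x_0,u_0)$ is regular relative to $S$ if and only if it is normal relative to $S$.*

## 3. Multipliers, rank and regularity

By the standard theory of differential equations, $\Phi$ is defined and $C^\infty$ on an open subset of $L^\infty(T;\mathbf R^m)$. The maps $\Phi_A$ are real analytic when $f,L_1,\dots,L_q$ are. We first recall how multipliers are related to $\Phi$.

**Lemma 3.1.** *The map $(p,\lambda_0,\lambda)\mapsto\eta=(-p(t_1),\lambda_0,\lambda)$ is an isomorphism of $M(x,u)$ onto the orthogonal complement of $\Phi'(u)\mathcal U$. For each multiplier, $J''(v)=\langle\eta,\Phi''(u)(v,v)\rangle$.*

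Proof: Given $\eta\in\mathbf R^N$, let $p$ solve $\dot p=-H_x^*$ along $(x,u)$ with the corresponding terminal value. For any trajectory $(\tilde x,\tilde u)$ starting at $\xi_0$,

$$\langle\eta,\Phi(\tilde u)\rangle=\text{const}-\int_{t_0}^{t_1}\{H(t,\tilde x,\tilde u,p,\lambda_0,\lambda)+\langle\dot p,\tilde x\rangle\}\,dt.$$

The derivative of the integrand with respect to $\tilde x$ vanishes along $(x,u)$. Differentiating once and twice in the direction $v$, we obtain $-\int H_uv\,dt$ and $J''(v)$. The first vanishes for all $v\in\mathcal U$ exactly when $H_u=0$ a.e. □

Consequently,

$$\operatorname{corank}\Phi_A'(u)=\dim\{(\psi,\mu)\in M_0(x,u)\mid\mu_\gamma=0\ (\gamma\notin A)\}.\tag{2}$$

Let us say that $(x_0,u_0)$ has *maximal rank* if $\Phi_A'(u_0)$ has rank $\rho_A$ for every $A$. The next result adapts the constant rank argument of nonlinear programming [1, 15].

**Proposition 3.2.** *If $(x_0,u_0,p,\lambda)$ is an extremal and $(x_0,u_0)$ has maximal rank, then conclusions* (a), (b) *and* (c) *of Theorem 2.4 hold.*

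Proof: Let $v\in\mathcal R_S$, and let $A$ consist of $Q$ and of the active indices with $I'_\alpha(v)=0$. Choose a finite dimensional space $W\subset\mathcal U$ containing $v$ on which $\Phi_A'(u_0)$ has rank $\rho_A$. Near $u_0$, the restriction of $\Phi_A$ to $u_0+W$ has rank at least $\rho_A$ by continuity, and at most $\rho_A$ by definition. By the rank theorem there is a smooth curve $u(\epsilon)$ in $u_0+W$ with

$$u(0)=u_0,\qquad u'(0)=v,\qquad\Phi_A(u(\epsilon))=0.$$

The active indices outside $A$ satisfy $I'_\alpha(v)<0$, so the corresponding trajectories lie in $S$ for small $\epsilon\ge0$. If $v\in\mathcal C$, then $A$ contains every $\gamma\ge1$ with $\lambda_\gamma\ne0$, and they lie in $S_1$. This proves (a).

For $v\in\mathcal C$, let $h(\epsilon)$ be the cost of $u(\epsilon)$. Then $h(\epsilon)=\langle\eta,\Phi(u(\epsilon))\rangle$, and Lemma 3.1 gives $h'(0)=0$ and $h''(0)=J''(v)$. The curve was chosen independently of $(p,\lambda)$, which proves (b). At a solution $h(\epsilon)\ge h(0)$ for small $\epsilon\ge0$, which proves (c). □

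The following property will be our means of verifying maximal rank.

**Definition 3.3.** A trajectory $(x,u)$ has *property* (N) if every $(\psi,\mu)\in M_0(x,u)$ satisfies $(\psi(t),\mu)\in\mathcal N(t,x(t),u(t))$ for almost all $t$.

We identify an element $(\psi,\mu)$ of $M_0(x,u)$ with its initial value $(\psi(t_0),\mu)$. The next lemma is a dual form of a classical fact about analytic systems [20].

**Lemma 3.4.** *Let $f,L_1,\dots,L_q$ be real analytic. Then $\mathcal N(t,x,u)=\mathcal N(t,x)$ does not depend on $u$. Every trajectory starting at $(t_0,\xi_0)$ satisfies $M_0(x,u)\supset\mathcal N(t_0,\xi_0)$, with equality if it has property* (N).

Proof: The functions in $\mathcal G$ are analytic in $u\in\mathbf R^m$, and $\mathcal G$ contains all their derivatives with respect to $u$. If they all vanish for one value of $u$, they vanish for every value.

Let $(x,u)$ be a trajectory and let $\psi$ solve $\dot\psi=-H_x^{0*}$ for some $\mu$. We claim that, if $(\psi(t),\mu)\in\mathcal N(t,x(t))$ at one time $\tau\in T$, then this holds throughout $T$.

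If $u$ is constant and $G\in\mathcal G$, the function $t\mapsto G(t,x(t),u,\psi(t),\mu)$ is analytic. Its derivatives at $\tau$ are the values of $D^jG$, which are zero, so it vanishes identically. The case of piecewise constant $u$ follows because $\mathcal N$ does not depend on $u$. A general $u$ is the a.e. limit of a bounded sequence of piecewise constant controls. The corresponding solutions $(x_j,\psi_j)$, with the given values at $\tau$, converge uniformly to $(x,\psi)$, and the claim follows by continuity.

Since $H^0_{u_i}\in\mathcal G$, the claim with $\tau=t_0$ gives the inclusion. Property (N) and the claim give the reverse inclusion. □

**Corollary 3.5.** *If $f,L_1,\dots,L_q$ are real analytic or satisfy the rank condition, a trajectory with property* (N) *has maximal rank. In the second case $M_0=\{0\}$.*

Proof: In the analytic case, its space $M_0$ is contained in that of every other trajectory on $T$ starting at $\xi_0$. Under the rank condition, $M_0=\{0\}$ directly from the definitions. In both cases (2) applies. □

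## 4. A Sard type theorem for measurable controls

This section is independent of problem (P). Its aim is to show that a smooth system with $k$ measurable inputs and more than $k$ outputs can reproduce only exceptional polynomials. The first lemma provides a substitute for the differentiability of the input.

**Lemma 4.1.** *Let $E\subset\mathbf R$ and $v\colon E\to\mathbf R^k$, $k\ge0$. For almost every $t\in E$ there are points $s_j\in E\setminus\{t\}$ with $s_j\to t$ and*

$$|v(s_j)-v(t)|^{k+1}\le|s_j-t|.$$

Proof: For $i\ge1$, let $E_i$ be the set of $t\in E$ such that $|v(t)|\le i$ and $|s-t|<|v(s)-v(t)|^{k+1}$ whenever $s\in E$ and $0<|s-t|<1/i$. The exceptional set is the union of the $E_i$.

Let $B$ be an interval of length less than $1/i$. Cover the ball of radius $i$ in $\mathbf R^k$ by $O(\delta^{-k})$ sets of diameter at most $\delta$. Their preimages in $E_i\cap B$ have diameter at most $\delta^{k+1}$. Thus $E_i\cap B$ has outer measure $O(\delta)$, and we let $\delta\to0$. □

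In the next two lemmas, $U\subset\mathbf R^\ell\times\mathbf R^k$ is open, and $F\colon U\to\mathbf R^\ell$ and $G_1,\dots,G_e\colon U\to\mathbf R$ are $C^\infty$. The function $z$ is absolutely continuous on an interval containing a measurable set $E$, the function $v\colon E\to\mathbf R^k$ is measurable, and

$$(z(t),v(t))\in U,\quad\dot z(t)=F(z(t),v(t)),\quad G_j(z(t),v(t))=0\qquad(t\in E,\ j=1,\dots,e).\tag{3}$$

Let $\mathcal F$ be the countable family generated from $G_1,\dots,G_e$ by the operations $G\mapsto G_{v_i}$ and $G\mapsto DG:=G_zF$.

**Lemma 4.2.** *For almost every $t\in E$, one of the following holds at $(z(t),v(t))$:*

(i) *all functions in $\mathcal F$ vanish;*

(ii) *some $G\in\mathcal F$ satisfies $G=0$ and $G_v\ne0$.*

Proof: Let $E'$ be the measurable subset of $E$ where (ii) fails. Let $\mathcal F'$ consist of those $G\in\mathcal F$ which vanish along $(z,v)$ almost everywhere on $E'$. We must show that $\mathcal F'=\mathcal F$. The generators belong to $\mathcal F'$. Since (ii) fails on $E'$, the family $\mathcal F'$ is closed under differentiation with respect to $v$. It remains to show that it is closed under $D$.

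Let $G\in\mathcal F'$. On a subset $E''$ of full measure in $E'$, the function $G$ and all its derivatives with respect to $v$ vanish along $(z,v)$. Apply Lemma 4.1 to $E''$, and let $t$ and $s_j$ be as in that lemma. By Taylor's formula,

$$G(z(t),v(s_j))=O\big(|v(s_j)-v(t)|^{k+2}\big)=o(|s_j-t|).$$

Since $v(s_j)\to v(t)$ and $z$ is differentiable at $t$,

$$G(z(s_j),v(s_j))-G(z(t),v(s_j))=(s_j-t)\,G_z(z(t),v(t))\,\dot z(t)+o(|s_j-t|).$$

But $G(z(s_j),v(s_j))=0$. Therefore $DG(z(t),v(t))=0$, and so $DG\in\mathcal F'$. □

We can now replace a measurable solution of (3) by a smooth one which satisfies the constraints to infinite order at one point.

**Lemma 4.3.** *If $E$ has positive measure, there are $\tau\in E$ and a $C^\infty$ curve $(\hat z,\hat v)$ in $U$, defined near $\tau$, such that*

$$(\hat z,\hat v)(\tau)=(z,v)(\tau),\qquad d\hat z/dt=F(\hat z,\hat v),$$

*and each $G_j(\hat z,\hat v)$ vanishes at $\tau$ together with all its derivatives.*

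Proof: Suppose that 4.2(i) holds at some $\tau\in E$. Let $\hat v\equiv v(\tau)$, and let $\hat z$ solve the differential equation with $\hat z(\tau)=z(\tau)$. The derivatives of $G_j(\hat z,\hat v)$ at $\tau$ are the values of $D^iG_j$, which vanish. This settles in particular the case $k=0$, where 4.2(ii) is impossible.

We proceed by induction on $k$, and may assume that 4.2(ii) holds a.e. on $E$. By the implicit function theorem, each set $\{G=0,\ G_{v_i}\ne0\}\subset U$ is a countable union of smooth graphs $v=h(z,v')$, where $v'\in\mathbf R^{k-1}$ consists of the components of $v$ other than $v_i$. Since $\mathcal F$ is countable, one of these graphs contains $(z(t),v(t))$ for all $t$ in a subset of $E$ of positive measure.

On that subset, $(z,v')$ satisfies (3) for the functions $F(z,h(z,v'))$ and $G_j(z,h(z,v'))$. The induction hypothesis yields a curve $(\hat z,\hat v')$, and we put $\hat v=h(\hat z,\hat v')$. □

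**Theorem 4.4.** *Let $U\subset\mathbf R\times\mathbf R^\ell\times\mathbf R^k$ be open, let $F\colon U\to\mathbf R^\ell$ and $\Psi\colon U\to\mathbf R^e$ be $C^\infty$, and assume $k<e$ and $d>\ell$. Let $Z$ be the set of $c\in\mathcal P_d(\mathbf R^e)$ for which there are an absolutely continuous $z$ and a measurable $v$ satisfying*

$$(t,z(t),v(t))\in U,\qquad\dot z(t)=F(t,z(t),v(t)),\qquad c(t)=\Psi(t,z(t),v(t))$$

*on some set of positive measure. Then $Z$ has codimension at least $d-\ell$.*

Proof: Define smooth maps $\Psi_j(t,z,v_0,\dots,v_j)$ by $\Psi_0=\Psi(t,z,v_0)$ and

$$\Psi_{j+1}=\frac{\partial\Psi_j}{\partial t}+\frac{\partial\Psi_j}{\partial z}F(t,z,v_0)+\sum_{i=0}^j\frac{\partial\Psi_j}{\partial v_i}v_{i+1}.$$

Let $\Theta\colon U\times\mathbf R^{kd}\to\mathcal P_d(\mathbf R^e)$ be the smooth map given by

$$\Theta(\tau,z,v_0,\dots,v_d)(t)=\sum_{j=0}^d\Psi_j(\tau,z,v_0,\dots,v_j)\frac{(t-\tau)^j}{j!}.$$

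Given $c\in Z$, apply Lemma 4.3 with $t$ adjoined to the state and with the components of $\Psi-c(t)$ as the $G_j$. We obtain

$$c^{(j)}(\tau)=\Psi_j\big(\tau,\hat z(\tau),\hat v(\tau),\dots,\hat v^{(j)}(\tau)\big)\quad(j=0,\dots,d).$$

Hence $c$ lies in the image of $\Theta$. The domain of $\Theta$ has dimension $1+\ell+k(d+1)\le e(d+1)-(d-\ell)$. □

## 5. For almost every cost, extremals are regular

The next proposition requires only $C^\infty$ data. Its second part will be used in Section 7.

**Proposition 5.1.** *Let $d>3n+2q$. Outside a set of codimension at least $d-3n-2q$, every $c\in\mathcal P_d(\mathbf R^m)$ has the following properties, on every interval.*

(i) *Every trajectory which has a multiplier with $\lambda_0=1$ for the cost integrand $L+\langle c(t),u\rangle$ has property* (N).

(ii) *Every trajectory with control $u=c$ has property* (N).

Proof: For each $G\in\mathcal G$ and each $i$, write the set $\{G=0,\ G_{u_i}\ne0\}$ as a countable union of smooth graphs

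$$u=h(t,x,\psi,\mu,v),\qquad v=(u_j)_{j\ne i}\in\mathbf R^{m-1}.\tag{4}$$

This countable collection of graphs depends only on $f,L_1,\dots,L_q$.

Suppose that $(x,u)$ does not have property (N), and let $(\psi,\mu)\in M_0(x,u)$ violate it. Apply Lemma 4.2 with state $(t,x,\psi,\mu)$, control $u$, and generators $H^0_{u_i}$, so that $\mathcal F=\mathcal G$. Alternative 4.2(i) fails on a set of positive measure. Hence one of the relations (4) holds along $(x,u,\psi,\mu)$ on a set $E$ of positive measure.

To prove (i), let $(p,1,\lambda)$ be a multiplier of this trajectory for the perturbed cost. With $H$ denoting the unperturbed Hamiltonian, we have

$$\dot x=f,\qquad\dot\psi=-H_x^{0*},\qquad\dot\mu=0,\qquad\dot p=-H_x^*,\qquad\dot\lambda=0,$$

$$c(t)=H_u^*(t,x,u,p,1,\lambda).$$

The differential equations do not involve $c$. After substituting (4), we obtain a.e. on $E$ a system of the form considered in Theorem 4.4, with

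$$z=(x,\psi,\mu,p,\lambda),\qquad\ell=3n+2q,\qquad k=m-1,\qquad e=m.$$

Thus $c$ lies in a set of codimension at least $d-3n-2q$ determined by the graph $h$ and the unperturbed functions $f,L_0,\dots,L_q$. We take the union over the countably many graphs.

For (ii), argue in the same way with $z=(x,\psi,\mu)$ and $c(t)=h(t,z,v)$. □

**Proof of Theorem 2.4:** Let $Z$ be the exceptional set of Proposition 5.1, which does not depend on the boundary data. If $c\notin Z$, the trajectory of every extremal has property (N), and hence maximal rank by Corollary 3.5. Proposition 3.2 gives (a), (b) and (c). Under the rank condition, $M_0(x_0,u_0)=\{0\}$. The difference of two multipliers with $\lambda_0=1$ lies in this space, so $(p,\lambda)$ is unique. □

## 6. Uniqueness of multipliers and its consequences

We first prove part (a) of Theorem 2.5, and then show that it implies (b) and (c).

**Proof of Theorem 2.5(a):** Suppose that a trajectory of the perturbed problem has two linearly independent multipliers. Write them as

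$$P^j(t)=(p^j(t),-\lambda^j_0,-\lambda^j)\in\mathbf R^N\quad(j=1,2).$$

They solve the same homogeneous linear differential equation, so $P^1(t)$ and $P^2(t)$ are independent for every $t$. Hence there are two indices $i,i'$ such that the corresponding $2\times2$ minor of $(P^1(t),P^2(t))$ is nonzero on a set of positive measure. Wherever this minor is nonzero, the stationarity equations

$$P^{j*}\big(g_u(t,x,u)+C(t)\big)=0\quad(j=1,2)$$

express rows $i$ and $i'$ of $C(t)$ as smooth functions of $t,x,u,P^1,P^2$ and the other rows.

Let $z=(x,P^1,P^2)$, and let $v(t)$ consist of $u(t)$ and the other $N-2$ rows of $C(t)$. Then $C(t)=\Psi(t,z,v)$, where $\Psi$ is smooth and depends only on $g,i,i'$. Substituting this expression in the state and adjoint equations gives $\dot z=F(t,z,v)$, with $F$ also independent of $C$. Theorem 4.4 applies with

$$\ell=n+2N=3n+2q+2,\qquad k=(N-1)m,\qquad e=Nm.$$

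Let $Z$ be the union of the resulting sets over all pairs $i,i'$.

Under the last hypothesis of the theorem, and with $f$ unperturbed, the vectors $(\lambda_0^j,\lambda^j)$ are independent. We can then choose $i,i'$ among the rows of the integrands, and the same argument applies with $k=qm$ and $e=(q+1)m$. □

For equality constraints, the idea of the next proposition goes back to McShane [14].

**Proposition 6.1.** *If $(x_0,u_0)$ solves* (P) *and $\dim M(x_0,u_0)\le1$, there is a nonzero multiplier which satisfies* (1) *and for which $J''\ge0$ on $\mathcal C$.*

Proof: Put $\Delta(u)=\Phi(u)-\Phi(u_0)$ and $\Lambda=\Phi'(u_0)$. Among the coordinates of $\mathbf R^N$, call *equalities* those of the endpoint and of $Q$, and call *active* those of the cost and of the active inequalities. Let

$$K=\{w\in\mathbf R^N\mid w_i=0\ (i\text{ an equality}),\ w_i<0\ (i\text{ active})\}.$$

By optimality, $\Delta(u)\notin K$ for $u\in\mathcal U$ near $u_0$. Therefore $\Lambda$ is not onto, and by Lemma 3.1 its image is a hyperplane $\eta^\perp$.

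Whenever $\eta_j\ne0$, let $\pi_j$ be the projection which deletes the $j$-th coordinate. Then $\pi_j\Lambda$ is onto. We can thus prescribe $\pi_j\Delta$ by the implicit function theorem, using corrections from a subspace of $\mathcal U$ on which $\pi_j\Lambda$ is bijective.

*Case 1: $\eta^\perp\cap K=\emptyset$.* Since $K$ is convex, we can choose the sign of $\eta$ so that $\langle\eta,w\rangle<0$ on $K$. Then (1) holds, and $\eta_j>0$ for some active $j$. Suppose that $J''(v)<0$ for some $v\in\mathcal C$, and choose $w\in K$ with $\langle\eta,w\rangle=\frac12J''(v)$. There is a curve $u(\epsilon)=u_0+\epsilon v+O(\epsilon^2)$ such that

$$\pi_j\Delta(u(\epsilon))=\pi_j(\epsilon\Lambda v+\epsilon^2w).$$

By Lemma 3.1, $\langle\eta,\Delta(u(\epsilon))\rangle=\epsilon^2\langle\eta,w\rangle+o(\epsilon^2)$. It follows that

$$\Delta_j(u(\epsilon))=\epsilon(\Lambda v)_j+\epsilon^2w_j+o(\epsilon^2).$$

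Hence $\Delta(u(\epsilon))\in K$ for small $\epsilon>0$, a contradiction.

*Case 2: $\Lambda\bar v\in K$ for some $\bar v$.* The equality components of $\Lambda$ are dependent, since otherwise a curve tangent to $\bar v$ and preserving the equalities would contradict optimality. Thus $\eta$ is supported on the equalities, and both $\eta$ and $-\eta$ satisfy (1).

Suppose that neither has the required property. Then there are $v_0,v_1\in\mathcal C$ with $J''(v_0)<0<J''(v_1)$. Adding a small positive multiple of $\bar v$ to each, we may assume that $\Lambda v_s\in K$ for $v_s=(1-s)v_0+sv_1$, $0\le s\le1$. Choose $j$ with $\eta_j\ne0$. There is a continuous family $u(\epsilon,s)=u_0+\epsilon v_s+O(\epsilon^2)$ with $\pi_j\Delta(u(\epsilon,s))=\epsilon\pi_j\Lambda v_s$. For this family,

$$\eta_j\Delta_j(u(\epsilon,s))=\langle\eta,\Delta(u(\epsilon,s))\rangle=\tfrac12\epsilon^2J''(v_s)+o(\epsilon^2).$$

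For each small $\epsilon>0$, the left side has opposite signs at $s=0$ and $s=1$, so it vanishes at some $s$. There $\Delta(u(\epsilon,s))\in K$, again a contradiction. □

**Proposition 6.2.** *Fix $T$, $\xi_0$ and $r$. The set of $(\xi_1,b)$ for which* (P) *has a solution that is not strongly normal and satisfies $\dim M=1$ has measure zero.*

Proof: Let $\nu=n+q$, $a=(\xi_1,-b)\in\mathbf R^\nu$, and

$$Y(u)=\Big(x(t_1),\int_TL_1\,dt,\dots,\int_TL_q\,dt\Big).$$

A trajectory starting at $\xi_0$ is admissible for $a$ if and only if $Y(u)-a\in\{0\}\times(-\infty,0]^r\times\{0\}$. For $B$ in a countable base of open sets of $C(T;\mathbf R^n)$, let $V_B(a)$ be the infimum of $I$ over the trajectories admissible for $a$ with $x\in B$. Let $\Gamma_B\subset\mathbf R^\nu\times\mathbf R$ be the graph of $V_B$ over the set where it is finite.

Let $(x_0,u_0)$ be a solution as in the statement. For some $B$ containing $x_0$, we have $V_B(a)=I(x_0,u_0)$. The image of $(Y,I)'(u_0)$ is a hyperplane whose normal $\eta$ has zero cost component. Choose $j$ with $\eta_j\ne0$, and write the points of $\mathbf R^\nu$ with the $j$-th coordinate last. By the implicit function theorem, for small $(h,s)\in\mathbf R^{\nu-1}\times\mathbf R$ there is a trajectory with $x\in B$ such that

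$$Y(u)-Y(u_0)=(h,\varphi(h,s)),\qquad I(x,u)-I(x_0,u_0)=s.$$

Here $\varphi$ is smooth and $\varphi(0,0)=0$. Moreover $\varphi_s(0,0)=0$, because the cost component of $\eta$ vanishes. This trajectory is admissible for $a+(h,\varphi(h,s))$, and so

$$V_B\big(a+(h,\varphi(h,s))\big)\le V_B(a)+s.\tag{5}$$

Fix a small $s_0>0$. By (5), $\varphi(0,-s_0)\ne0$; let $\sigma$ be its sign.

Now let $(a+(h,k),V_B(a)+s)$ be any point of $\Gamma_B$ with $(h,k,s)$ sufficiently small. Then $\sigma\varphi(h,-s_0)>\sigma k$. By (5), $\varphi(h,s')\ne k$ for $-s_0\le s'<s$. Continuity in $s'$ gives $\sigma k\le\sigma\varphi(h,s)$. Hence, with $\zeta=\sigma\varphi_h(0,0)$, there is an integer $i>|\zeta|$ such that

$$\sigma k\le\langle\zeta,h\rangle+i\,|(h,s)|^2\tag{6}$$

for all such points with $|(h,k,s)|<1/i$.

Fix $B,j,\sigma,i$ and a ball in $\mathbf R^{\nu+1}$ of diameter less than $1/i$. Let $\Gamma$ be the set of points of $\Gamma_B$ in this ball at which (6) holds for some $\zeta$ with $|\zeta|<i$. Countably many such sets contain all the points $(a,V_B(a))$ under consideration. It therefore suffices to prove that the projection of $\Gamma$ to $\mathbf R^\nu$ is null.

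Applying (6) at each of two points of $\Gamma$, we see that their difference satisfies $|k|\le(i+1)|(h,s)|$. Thus $\Gamma$ is a Lipschitz graph

$$\Gamma=\{(a',\chi(a',w),w)\mid(a',w)\in E\},\qquad E\subset\mathbf R^{\nu-1}\times\mathbf R.$$

Extend $\chi$ to a Lipschitz function on $\mathbf R^\nu$. Almost every point of $E$ is a point of differentiability of $\chi$ and a density point of the closure of $E$. Such a point can be approached within $E$ along every direction, so (6) yields $\sigma\,d\chi(h,s)\le\langle\zeta,h\rangle$ for all $(h,s)$. This forces $\chi_w=0$.

The Lipschitz map $(a',w)\mapsto(a',\chi(a',w))$ thus has zero Jacobian almost everywhere on $E$. By the area formula [11], the image of $E$ is null. This image is the projection of $\Gamma$. □

In view of part (a), Propositions 6.1 and 6.2 give (b) and (c). This completes the proof of Theorem 2.5.

## 7. Regularity implies normality

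In this section $f,L_1,\dots,L_q$ are real analytic. We need a localized form of the density of nonsingular controls (compare [17]).

**Lemma 7.1.** *Let $(x_0,u_0)$ be a trajectory starting at $\xi_0$. For every small $\delta>0$ there are $\omega\in\mathcal U$ and $\epsilon_j\to0$ with the following property. If a trajectory $(x,u)$ on $T$ starts at $\xi_0$ and $u=u_0+\epsilon_j\omega$ on $T_\delta=[t_0,t_0+\delta]$, then $M_0(x,u)=\mathcal N(t_0,\xi_0)$. In particular, $(x,u)$ has maximal rank.*

Proof: Choose a polynomial $c$ satisfying 5.1(ii), and put $\omega=c-u_0$. For small $\delta$, all the controls $u_0+\epsilon\omega$ with $0\le\epsilon\le1$ have trajectories on $T_\delta$ starting at $\xi_0$.

Consider the map $\Phi_{\{1,\dots,q\}}$ for the interval $T_\delta$. By (2) and Lemma 3.4, its corank at $u_0+\epsilon\omega$ is at least $\dim\mathcal N(t_0,\xi_0)$, with equality at $\epsilon=1$. A nonzero minor of maximal order at $\epsilon=1$, formed with finitely many fixed variations, is an analytic function of $\epsilon$. Hence equality holds for all but finitely many $\epsilon\in[0,1]$. For these values, the space $M_0$ on $T_\delta$ equals $\mathcal N(t_0,\xi_0)$.

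A multiplier on $T$ restricts to a multiplier on $T_\delta$. The conclusion now follows from Lemma 3.4 and (2). □

**Proof of Theorem 2.6:** Let $\mathcal V=\{v\in\mathcal U\mid\Phi_Q'(u_0)v=0\}$, and let $\mathcal V^-$ be the set of $v\in\mathcal V$ with $I'_\alpha(v)<0$ for all active $\alpha$. By hypothesis, $\mathcal V^-$ is a nonempty open subset of $\mathcal V$. It is dense in $\mathcal R_S$.

Suppose that $\Phi_Q'(u_0)$ has rank $\rho_Q$. The construction in Proposition 3.2, with $A=Q$, gives $\mathcal V^-\subset\mathcal T_S$. Since $\mathcal T_S$ is closed, $(x_0,u_0)$ is regular.

Conversely, assume regularity, and let $\rho$ be the rank of $\Phi_Q'(u_0)$. Choose $\rho$ variations with independent images. For small $\delta$, the images remain independent if these variations are set equal to zero on $T_\delta$. Fix such a $\delta$ for which Lemma 7.1 holds, and let $W$ be the span of the truncated variations. Then $\mathcal U=\mathcal V\oplus W$.

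Let $\pi$ be a projection onto the image of $\Phi_Q'(u_0)$. By the implicit function theorem in $L^\infty$, the equation $\pi\Phi_Q(u_0+v+w)=0$ has, for small $v$, a unique small solution $w=w(v)\in W$, and this solution is analytic in $v$. Expand

$$\chi(v):=\Phi_Q(u_0+v+w(v))=\sum_{k\ge1}\chi_k(v)$$

in continuous homogeneous polynomials. We claim that $\chi$ vanishes near $0$ in $\mathcal V$.

If not, let $k$ be the least degree for which $\chi_k$ is not identically zero on $\mathcal V$. Let $v\in\mathcal V^-$. By regularity, $(u_j-u_0)/\epsilon_j\to v$ for some admissible controls $u_j$ and some $\epsilon_j\downarrow0$. The component of $u_j-u_0$ in $\mathcal V$ is $\epsilon_jv_j$ with $v_j\to v$, and

$$0=\chi(\epsilon_jv_j)=\epsilon_j^k\chi_k(v_j)+O(\epsilon_j^{k+1}).$$

Hence $\chi_k(v)=0$. A polynomial which vanishes on the open set $\mathcal V^-$ vanishes on $\mathcal V$. This contradiction proves the claim.

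Let $v\in\mathcal V$ be small and $u=u_0+v+w(v)$. Differentiating $\chi=0$, we see that $\Phi_Q'(u)$ vanishes on $\{\tilde v+w'(v)\tilde v\mid\tilde v\in\mathcal V\}$, which is a complement of $W$ in $\mathcal U$. Therefore

$$\operatorname{rank}\Phi_Q'(u_0+v+w(v))\le\rho.\tag{7}$$

Now take $\omega$ and $\epsilon_j$ from Lemma 7.1, and let $v$ be the component of $\omega$ in $\mathcal V$. The elements of $W$ vanish on $T_\delta$, so the control $u_0+\epsilon_jv+w(\epsilon_jv)$ agrees there with $u_0+\epsilon_j\omega$. Its trajectory has maximal rank, and (7) gives $\rho_Q\le\rho$, as required.

For the last assertion, let $(\psi,\mu)\in M_0(x_0,u_0)$ satisfy (1). By Lemma 3.1, $\sum_{\alpha\in R}\mu_\alpha I'_\alpha(\bar v)=0$, so $\mu_\alpha=0$ for all $\alpha\in R$. By (2), normality relative to $S$ is therefore equivalent to $\Phi_Q'(u_0)$ being onto. If $\Phi_Q'(u)$ is onto for some $u$, this means that $\Phi_Q'(u_0)$ has rank $\rho_Q$. Under the rank condition, such a control $u$ is supplied by Lemma 7.1. □

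The theorem applies equally to the constraint set $S_1(\lambda)$. If $\lambda_\alpha>0$ for every active $\alpha$, then $S_1$ has no active inequalities. In that case, for analytic constraints satisfying the rank condition, the strict Mangasarian-Fromovitz type condition of [4] is necessary as well as sufficient for regularity relative to $S_1$.

## 8. Examples

**Example 8.1.** *Exceptional costs exist.* Let $n=m=1$, $q=r=2$, and

$$f=u,\qquad L_1=x,\qquad L_2=x+u^2,\qquad L=-x-u^2.$$

Take $T=[0,1]$, $\xi_0=\xi_1=0$ and $b=0$. Since $I=-I_2\ge0$ on $S$, the zero trajectory solves (P), and it is normal relative to $S$. Its extremals are given by $p=0$, $\lambda_1,\lambda_2\ge0$ and $\lambda_1+\lambda_2=1$. We have

$$\mathcal C=\Big\{v\ \Big|\ y(1)=0,\ \int_0^1y\,dt=0\Big\},\qquad J''(v)=-2\lambda_1\int_0^1v^2dt.$$

Thus conclusions (b) and (c) of Theorem 2.4 fail for $c=0$.

An exceptional set can be exhibited here. The equations for $M_0$ are $\psi=2\mu_2u$ and $\dot\psi=\mu_1+\mu_2$, so $M_0\ne\{0\}$ only if $u$ is affine in $t$. Along an extremal for the perturbed cost, $p=c+2(\lambda_2-1)u$ is affine in $t$. Hence, if $c$ is not affine, every extremal is strongly normal, whatever the boundary data.

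**Example 8.2.** *Theorem 2.4 has no analogue in nonlinear programming.* In $\mathbf R^2$, minimize $F$ subject to

$$x_2\le s,\qquad x_2+x_1^2\le s,$$

where $F$ is any function sufficiently $C^2$-close, on the unit ball, to $-x_2+x_1x_2-\frac12x_1^2$.

There is a small $s$ with $F_{x_1}(0,s)=0$. Near $(0,s)$ we have $F_{x_2}<0$, and the second derivative of $F(x_1,s-x_1^2)$ at $x_1=0$ is $F_{x_1x_1}-2F_{x_2}>0$. So $(0,s)$ is a local minimum for this level, and it satisfies the Mangasarian-Fromovitz condition. Nevertheless, for the multiplier $(-F_{x_2}(0,s),0)$, the Hessian of the Lagrangian in the critical direction $(1,0)$ equals $F_{x_1x_1}(0,s)<0$.

**Example 8.3.** *In Theorem 2.4, smoothness of the constraints alone is not enough.* Let $\theta(s)=e^{-1/s}$ for $s>0$ and $\theta(s)=0$ for $s\le0$. Take $n=m=q=r=1$, $T=[-2,2]$, $b=0$, and

$$f=u,\qquad L_1=\theta(x^2-t^2),\qquad L=\tfrac12(u^2-x^2).$$

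The constraint says that $|x(t)|\le|t|$, and in particular $x(0)=0$.

Let $c$ be any polynomial with $|\dot c|<1$ on $T$. Put

$$x_0(t)=-\int_0^t\sin(t-s)\,\dot c(s)\,ds,\qquad u_0=\dot x_0,$$

and let $\xi_0,\xi_1$ be the endpoints of $x_0$. Then $(x_0,u_0)\in S$, and $p=u_0+c$, $\lambda=0$ define an extremal for the perturbed cost. For any admissible $x=x_0+y$, the function $y$ vanishes at $-2$, $0$ and $2$. The cost increases by $\frac12\int_T(\dot y^2-y^2)\,dt$, which is nonnegative because $2<\pi$. Thus $(x_0,u_0)$ solves (P).

However, $I_1'=0$ along this trajectory. So $y=\cos(\pi t/4)$, $v=\dot y$ is a critical direction, and $J''(v)=2(\pi^2/16-1)<0$. The conclusion fails on an open set of polynomials.

**Example 8.4.** *In Theorem 2.5(c), some levels must be excluded.* Take $f=u$, $L_1=u^2$ and $q=r=1$, and perturb only the integrands. For every $C$, the integral in $I_1$ is a strictly convex quadratic functional. If $-b_1$ is its minimum value for the given endpoints, then $S$ consists of one trajectory. This trajectory solves (P) and is not strongly normal.

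**Example 8.5.** *On Theorem 2.6.* For $\dot x=u$ and the single constraint $-\int u^2dt\le0$, the zero trajectory is regular but not normal. So the hypothesis on $\bar v$ cannot be omitted from the last assertion.

The theorem also has no finite dimensional analogue. For the equations $x_1=0$, $x_1x_2=0$, the tangent cone at the origin equals the linearized cone. Yet the Jacobian has rank one there and rank two wherever $x_1\ne0$.

## 9. Comparison with other works

Theorem 2.1 applies to a specified problem with $C^2$ data. Theorems 2.4 and 2.5 require more smoothness and exclude a null set of perturbations, so they do not decide what happens for one given cost. In return, they impose no qualification on the solution. We have not treated pointwise constraints, nor perturbations independent of $t$. The other related results fall into four groups.

• *Second order conditions without normality.* The conditions of Arutyunov [3] and Osmolovskii [13] need no perturbation, but the multiplier depends on the critical direction. In Theorems 2.4 and 2.5 one multiplier serves for the whole cone. In nonlinear programming, the conclusion for every multiplier is known under constant rank assumptions [1, 15], which were recently weakened in [2]. The independence of the quadratic form from the multiplier is also studied in [2]. In those works the rank property is a hypothesis, whereas here it is proved.

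• *Generic singular trajectories.* The closest precedents are due to Bonnard and Kupka [5] and to Chitour, Jean and Trélat [8, 9]. For generic distributions and control-affine systems, they show that nontrivial singular trajectories have corank one. For costs quadratic in the control, [9] also contains results excluding normal multipliers along singular trajectories, with either the system or the cost perturbed.

Theorems 2.4 and 2.5(a) are in the spirit of those results. They allow arbitrary nonlinear dependence on $u$ in the dynamics and in all the integrands, with no Legendre condition. Theorem 2.4 also covers every analytic constraint system, including those whose trajectories are all singular. On the other hand, the dynamics in [5, 8, 9] remain autonomous under perturbation, so our theorems do not contain theirs.

• *Almost all levels.* Theorem 2.5(c) is a control counterpart of the generic linear independence in Spingarn and Rockafellar [18]. Sard's theorem, which gives that result, is not available for maps on $\mathcal U$. Rifford [16] proved that minimizers have normal multipliers for almost every endpoint in several classes of sub-Riemannian structures, including generic ones. The strategy of Proposition 6.2, which combines a corank bound with a one-sided estimate of the value function, is indebted to that work. For generic results on conjugate points and uniqueness of minimizers, see [6, 7].

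• *Nonsingular controls.* Sontag [17] and Coron [10] showed that, under accessibility assumptions, generic smooth controls are nonsingular. Proposition 5.1(ii) is a version of their results. Proposition 5.1(i) is different in nature, since the control is not at our disposal: it is dictated by the stationarity equations and may be merely measurable. Eliminating controls by differentiating constraints is a classical device, and for analytic systems Sussmann [19] obtained regularity results starting from measurable controls. Lemmas 4.1–4.3 justify the elimination, to infinite order at a suitable time, for $C^\infty$ systems which are nonlinear in the control.
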